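# The Universal Learning Rule Is Fully Well-Formed Only for Linear Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the learning rule proposed by Mora-Jiménez and Cid-Sueiro for networks with several linear filters per class. We determine all continuous activation functions for which it minimizes a strict sense Bayesian cost, for any number of classes. We then settle their open question on well-formed costs in general architectures. For a smooth activation of this kind with a cost bounded below, gradient flow separates every training set that the network can separate if and only if the network is a linear machine. In every other network, it fails on some separable set from an open set of initial weights. For sufficiently expressive networks, no other smooth strict sense Bayesian cost avoids this. With the softmax, failure can occur with probability arbitrarily close to one.**

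***Index Terms*—Generalized soft perceptron (GSP), linear machine, local minima, strict sense Bayesian (SSB) cost function, well-formed cost function.**

## I. Introduction

Two things are commonly asked of the cost function of a neural classifier. Its minimizer should estimate the posterior class probabilities, and gradient descent should find a solution without errors whenever there is one. For a single logistic unit, both are achieved by the delta rule

$$w\leftarrow w+\rho(d-y)x. \tag{1}$$

The first property holds for general increasing activations [5]. The second follows from the theory of well-formed costs of Wittner and Denker [17].

Mora-Jiménez and Cid-Sueiro [13] extended (1) to the generalized soft perceptron (GSP), which has several filters per class and can draw nonlinear boundaries. Their analysis leaves two questions.

First, which activations make the extended rule minimize a strict sense Bayesian (SSB) cost? Theorems 2 and 3 of [13] assume smoothness and at least three classes, and their necessary conditions differ from their sufficient ones.

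Second, is the rule well-formed? Theorems 5 and 6 of [13] prove this for one filter per class and an activation that preserves the order of its inputs. The general architecture is posed there as an open problem.

We answer both questions with exact conditions. The main result, Theorem 4, shows that the guarantee of zero errors holds precisely for linear machines. In particular, for order-preserving activations, the restriction to one filter per class in [13] is necessary as well as sufficient.

With one filter per class, our costs are the familiar matching, canonical composite, or Fenchel–Young losses [1], [3], [16]. Recent convergence results for such losses allow large steps [2], [14], but concern linear models. For nonlinear networks, positive results on linearly separable data appear in [4], [7], [10].

The closest negative results are constructions of bad local minima. Yun *et al.* [18] give a realizable example with two hidden units and the square error. He *et al.* [8] treat piecewise linear activations, and Liang *et al.* [10] give classification examples for particular families of units. Ding *et al.* [6] treat smooth networks of any width under the square error. From [6] we take the idea of controlling the residuals against polynomials of degree two in the inputs. There, the real targets can be chosen freely. Here, the targets are class labels that the given network must be able to reproduce, however slight its nonlinearity. Lemma 3 overcomes this constraint, and it is what yields an equivalence.

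Section II fixes the setting and Section III collects the basic tools. The two questions are answered in Sections IV and V. Section VI treats the softmax with random initial weights, and Section VII concludes.

## II. Problem Statement

### A. Generalized Soft Perceptron

There are $L\ge2$ classes, with $n_i$ filters for class $i$ and $N=\sum_i n_i$. The network computes $o=W^Tx\in\mathbb R^N$, split into blocks $o_1,\dots,o_L$. It then applies an activation $g:\mathbb R^N\to\mathcal P_N$ with components $y_{ij}$, where $\mathcal P_n$ is the probability simplex of $\mathbb R^n$. The class outputs and the conditional outputs are

$$y_i=\sum_j y_{ij},\qquad z_i=(y_{i1},\dots,y_{in_i})/y_i .$$

Throughout, $g$ is continuous and every $y_i$ is positive.

Let $U$ be the $L\times N$ matrix that sums each block, so that $y=Ug$. Let $J(o)$ be the $L\times N$ matrix whose $i$th row contains $z_i$ in block $i$ and zeros elsewhere. Then

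$$g=J^Ty,\qquad JU^T=I. \tag{2}$$

The label of class $c$ is the unit vector $u_c\in\mathbb R^L$. We write $\mathbf 1$ for a vector of ones, $\mathcal A=\{t\in\mathbb R^L:\mathbf 1^Tt=0\}$, and $P$ for the orthogonal projection onto $\mathcal A$.

Property P3 of [13] is the condition $o_{ij}>o_{kl}\Leftrightarrow y_{ij}>y_{kl}$. We assume it only where stated.

### B. Decisions and Separability

The decision region of class $c$ is the open set

$$R_c=\{o:\ y_c(o)>y_j(o)\text{ for all }j\ne c\}.$$

A sample of class $c$ is an *error* if $o\notin R_c$. The network is a *linear machine* if some affine map $h:\mathbb R^N\to\mathbb R^L$ satisfies $h_c>h_j$ on $R_c$ for all $j\ne c$.

A training set is a finite family $(x_k,c_k)$, with repetitions allowed. Biases are absorbed in $W$: we assume that some linear functional equals 1 on all the $x_k$. The set is *separable* if some $W$ makes no errors. It is *linearly separable with margin* $\gamma>0$ if there are vectors $v_i$ with $\sum_i\|v_i\|^2\le1$ and $(v_{c_k}-v_j)^Tx_k\ge\gamma$ for all $k$ and $j\neq c_k$.

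### C. Learning

The rule of [13] is

$$w_{ij}\leftarrow w_{ij}+\rho\,\frac{y_{ij}}{y_i}(d_i-y_i)\,x. \tag{3}$$

It is the stochastic gradient rule of a cost $C$ exactly when

$$\nabla_oC=J^T(y-d). \tag{4}$$

As in [13, Th. 5], convergence is studied for the gradient flow

$$\frac{dW}{d\tau}=-\nabla E(W),\qquad E(W)=\sum_k C(W^Tx_k,u_{c_k}). \tag{5}$$

The number of errors at time $\tau$ is $n_e(\tau)$.

## III. Fundamentals: SSB Costs, Potentials, and Stability

*Definition 1) Universal Activation:* Let $\mathcal Y$ be the range of $y$. A cost $C(y,d)$ is SSB if, for each $p\in\mathcal Y$, the only minimizer of $\sum_cp_cC(y,u_c)$ over $y\in\mathcal Y$ is $p$. The activation is *universal* if (4) holds for some SSB cost.

*Definition 2) Potential:* A potential is a $C^1$ function $f:\mathbb R^n\to\mathbb R$ with gradient in $\mathcal P_n$. Thus $f(v+\lambda\mathbf 1)=f(v)+\lambda$. It is *strict* if it is strictly convex on $\mathbf 1^\perp$.

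We use two facts about injective maps from an open subset of $\mathbb R^n$ into $\mathbb R^n$. A continuous one is open, by invariance of domain. A $C^1$ one has a nonsingular Jacobian somewhere, by the constant rank theorem. In particular, the gradient of a strict potential has positive entries.

The next lemma is the standard Łojasiewicz length argument at a Morse–Bott minimum; see, e.g., [15].

*Lemma 1:* Let $E$ be $C^2$, and let $\mathcal M$ be a $C^2$ submanifold of critical points. Suppose that the Hessian $H$ at $W_0\in\mathcal M$ is positive semidefinite, with kernel equal to the tangent space of $\mathcal M$. Then, for every neighborhood of $W_0$, all gradient trajectories starting close enough to $W_0$ stay in it forever.

*Proof:* Near $W_0$, $E$ has a constant value $E_0$ on $\mathcal M$. Let $v$ be the difference between $W$ and a nearest point of $\mathcal M$. As $W\to W_0$, the direction of $v$ becomes orthogonal to $\ker H$, and

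$$\nabla E(W)=Hv+o(\|v\|),\qquad E(W)-E_0=\tfrac12v^THv+o(\|v\|^2).$$

Hence, near $W_0$ and off $\mathcal M$, we have $0<E-E_0\le k^2\|\nabla E\|^2$ for some $k$. There, $\frac{d}{d\tau}\sqrt{E-E_0}\le-\|\dot W\|/(2k)$. The length traveled before leaving a fixed small ball is therefore at most $2k\sqrt{E(W(0))-E_0}$. This tends to zero as $W(0)\to W_0$. ■

## IV. Universality Conditions

*Theorem 1:* An activation is universal if and only if

$$y=\nabla\Phi(s(o)), \tag{6}$$

where $\Phi$ is a strict potential on $\mathbb R^L$ and $s$ has the following form.

1) If $L\ge3$, then $s=(f_1(o_1),\dots,f_L(o_L))$, where the $f_i$ are potentials and $z_i=\nabla f_i(o_i)$.
2) If $L=2$, then $s=(\varphi(o),0)$, where $\varphi$ is $C^1$ and $\nabla\varphi=(z_1,-z_2)$.

Up to an additive constant for each label, the cost is

$$C=\Phi(s)-d^Ts. \tag{7}$$

*Proof:* Given in Appendix A. ■

For $L\ge3$, the universal activations are thus the gradients of the compositions $\Phi(f_1,\dots,f_L)$. The nested logit model [12] is a known example. The $f_i$ need not be convex, but strictness of $\Phi$ is essential. For instance, a constant activation meets the four conditions of [13, Th. 3] and is not universal.

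For $L=2$, the conditional separability required in [13] can fail. With $n_1=n_2=2$, the admissible choice

$$\varphi=\tfrac12(o_{11}+o_{12}-o_{21}-o_{22})+\tfrac14\sin(o_{11}-o_{12})\sin(o_{21}-o_{22})$$

makes $z_1$ depend on $o_2$.

From now on, we write $q=\nabla\Phi$ and $\sigma=Ps$. Then $y=q(\sigma)$ and $C=\Phi(\sigma)-d^T\sigma$. In both cases of Theorem 1, using (2),

$$D\sigma=PJ,\qquad \sigma(o+U^Tt)=\sigma(o)+Pt. \tag{8}$$

Theorem 4 of [13] gives necessary conditions for one activation to serve under every assignment of outputs to classes. We can identify these activations completely. The result is akin to Luce's characterization of ratio models [11].

*Theorem 2:* Let $N\ge3$, and let $g$ be $C^1$ with positive components $g_1,\dots,g_N$. It is universal for every partition of the outputs into at least two classes if and only if

$$g_j(o)=\frac{\exp(\beta o_j+b_j)}{\sum_k\exp(\beta o_k+b_k)}$$

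for some $\beta>0$ and $b\in\mathbb R^N$.

*Proof:* Given in Appendix B. ■

## V. Well-Formed Cost Functions

We begin with the part of [13, Ths. 5 and 6] that extends to all architectures. It needs neither $n_i=1$ nor P3. The proof is the perceptron argument used in [4], [7], [13], [17].

*Theorem 3:* Let $g$ be universal, with a cost bounded below. If $t_c-t_j\ge\gamma\ge0$ for all $j\ne c$, then

$$-\nabla_oC(o,u_c)^TU^Tt\ \ge\ \gamma(1-y_c), \tag{9}$$

and the right side is at least $\gamma/2$ at an error. On a training set that is linearly separable with margin $\gamma>0$, every solution of (5) satisfies

$$\int_0^\infty n_e(\tau)^2\,d\tau\le\frac{4\max_in_i}{\gamma^2}\bigl(E(W(0))-\inf E\bigr). \tag{10}$$

If $y$ is also uniformly continuous, then $n_e(\tau)=0$ for all large $\tau$.

*Proof:* By (2) and (4), the left side of (9) equals $\sum_jy_j(t_c-t_j)$. At an error, $y_c\le1/2$. This proves the first claim.

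Let $W^*$ have columns $w^*_{ij}=v_i$, so that $\|W^*\|^2\le\max_in_i$. Put $e=\sum_k(1-y_{c_k}(W^Tx_k))$. Summing (9) gives $-\langle\nabla E,W^*\rangle\ge\gamma e$. Hence

$$-\frac{dE}{d\tau}=\|\nabla E\|^2\ge\frac{\gamma^2e^2}{\max_in_i}.$$

Integration and $n_e\le2e$ give (10). Finally, $\dot W$ is bounded. If $y$ is uniformly continuous, then $e(\tau)$ is uniformly continuous and square integrable, so it tends to zero. ■

The purpose of using several filters is to separate data that are not linearly separable. The guarantee that matters for a general GSP is therefore the following.

*Definition 3) Fully Well-Formed Cost Function:* A cost is fully well-formed if, for every separable training set and all initial weights, the set of times at which (5) makes errors has finite measure.

*Theorem 4:* Let $g$ be a $C^1$ universal activation with a cost bounded below. The following statements are equivalent.

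1) The cost is fully well-formed.
2) For every separable training set in dimension $2N+L$, the initial weights from which (5) ever reaches zero errors are dense.
3) The network is a linear machine.

These statements force every $z_i$ to be constant. If $g$ satisfies P3, they hold if and only if $n_1=\dots=n_L=1$.

The proof rests on two lemmas. Both assume the hypotheses of the theorem and are proved in Appendix C. Under these hypotheses, $C$, $\sigma$, and $\Phi$ are $C^2$. Let $K_c\subset\mathbb R^N$ be the open cone in which every entry of block $c$ exceeds every entry of the other blocks.

*Lemma 2:*

a) If $o\in K_c$ and $a\in\mathbb R^N$, then $y(a+\tau o)\to u_c$ as $\tau\to\infty$. In particular, $R_c\ne\emptyset$, and $q(\tau t)\to u_c$ when $t_c$ is the unique largest entry of $t$.

b) Let $A:\mathbb R^L\to\mathcal A$ be linear. Suppose that $(At)_c\ge(At)_j$ for all $j$ whenever $t_c$ is the unique largest entry of $t$. Then $A=\lambda P$ with $\lambda\ge0$.

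c) Suppose that a nonzero affine map $h:\mathbb R^N\to\mathcal A$ satisfies $h_c\ge h_j$ on $R_c$ for all $c,j$. Then the network is a linear machine and every $z_i$ is constant.

*Lemma 3:* Suppose that the network is not a linear machine, and let

$$\Omega=\{(t,\eta,c):\ t\in\mathbb R^L,\ \eta\in R_c,\ 1\le c\le L\}.$$

Every finite family in $\Omega$ can be extended to a finite family $(t_k,\eta_k,c_k)$ in $\Omega$ whose residuals $r_k=q(t_k)-u_{c_k}$ satisfy

$$\sum_k\pi(t_k,\eta_k)\,r_k=0\quad\text{for every real polynomial $\pi$ of degree at most 2.} \tag{11}$$

*Proof of Theorem 4:* In a linear machine, every separable set is linearly separable, through the map $x\mapsto h(W^Tx)$. Thus 3) implies 1) by Theorem 3. Clearly 1) implies 2). We now assume that 3) fails and construct a counterexample to 2).

*The training set.* Let $M=\{a:\sigma(a)=0\}$ and $\mathcal N=\bigcap_o\ker D\sigma(o)$. By (8), $M$ is a $C^2$ submanifold, and

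$$\sigma(o+U^Tt+\nu)=\sigma(o)+Pt\qquad(\nu\in\mathcal N). \tag{12}$$

The derivative $D\sigma$ takes the same value at $o$ and at $o-U^T\sigma(o)\in M$. We can therefore choose $a_1,\dots,a_N\in M$, possibly repeated, with $\bigcap_l\ker D\sigma(a_l)=\mathcal N$.

Since $q$ is injective on $\mathcal A$, the Hessian $\nabla^2\Phi(t)$ is positive definite on $\mathcal A$ for all $t$ in some nonempty open set. Choose points $(t,\eta,1)\in\Omega$, with $t$ in that set, such that the pairs $(t,\eta)$ affinely span $\mathbb R^{L+N}$. Call them *spanning points*. Add one point $(t,\eta,1)\in\Omega$ with $q_2(t)>1/2$, and extend the family by Lemma 3.

Put $\xi_k=(t_k,\eta_k)$, and let $e_1,\dots,e_N$ be the unit vectors of $\mathbb R^N$. The training inputs are $x_{lk}=(e_l,\xi_k)$, with labels $c_k$. Writing $W^T=(\alpha_1,\dots,\alpha_N,B)$, we have

$$o_{lk}=\alpha_l+B\xi_k .$$

The set is separable, because $\alpha_l=0$ and $B\xi=\eta$ give $o_{lk}=\eta_k\in R_{c_k}$.

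*A manifold of critical points.* Define $B_0\xi=U^Tt$ and

$$\mathcal M=\{W:\ \alpha_l\in M\text{ for all }l,\ \operatorname{range}(B-B_0)\subset\mathcal N\}.$$

Let $W_0\in\mathcal M$ have $\alpha_l=a_l$ and $B=B_0$. At any $W\in\mathcal M$, (12) shows that $\sigma(o_{lk})=Pt_k$. It also shows that the first two derivatives of $\sigma$ at $o_{lk}$ equal those at $\alpha_l$.

A perturbation $\delta W$ changes $o_{lk}$ by $\delta_{lk}=\delta\alpha_l+\delta B\,\xi_k$, which is affine in $\xi_k$. With $v_{lk}=D\sigma(\alpha_l)\delta_{lk}$, we obtain

$$DE[\delta W]=\sum_{l,k}r_k^Tv_{lk}, \tag{13}$$

$$D^2E[\delta W,\delta W]=\sum_{l,k}r_k^TD^2\sigma(\alpha_l)[\delta_{lk},\delta_{lk}]+\sum_{l,k}v_{lk}^T\nabla^2\Phi(t_k)v_{lk}. \tag{14}$$

By (11), both (13) and the first sum in (14) vanish. So $\mathcal M$ consists of critical points, and the Hessian is positive semidefinite on it.

*Stability.* Suppose that (14) is zero at $W_0$. Then $v_{lk}=0$ for all $l$ and all spanning points $k$. It follows that $D\sigma(a_l)\delta\alpha_l=0$ and $D\sigma(a_l)\delta B=0$ for all $l$. The second condition means that $\operatorname{range}(\delta B)\subset\mathcal N$. Thus $\delta W$ is tangent to $\mathcal M$. Conversely, (14) vanishes on tangent vectors, so Lemma 1 applies.

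At $W_0$, a sample of class 1 has $y_2>1/2$. This persists in a neighborhood of $W_0$. By Lemma 1, all trajectories from some nonempty open set misclassify that sample at all times. Hence 2) fails.

*The last assertions.* In a linear machine, Lemma 2c) applied to $Ph$ shows that each $z_i$ is constant. Under P3 this is impossible if $n_i\ge2$, since $y_{i1}-y_{i2}$ changes sign. If all $n_i=1$, P3 gives a linear machine with $h(o)=o$. ■

One might hope to recover the guarantee by giving up rule (3). We rule this out for every network that can separate a simple kind of pattern. Call a finite labeled set *matched* if all $L$ classes occur in it with the same mean and the same covariance.

*Theorem 5:* Let $g$ be any $C^2$ activation such that $Dy$ has rank $L-1$ at some point $a$. Let $C(y,d)$ be any $C^2$ SSB cost. Suppose that some affine map sends each point $\xi_k$ of a matched set into its region $R_{c_k}$.

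Then, for every $\delta>0$, there are a separable training set and a nonempty open set of initial weights from which the fraction of errors of (5) exceeds $1-\max_iy_i(a)-\delta$ at all times.

*Proof:* Take an open ball $\mathcal O$ on which $Dy$ has rank $L-1$ and $\|y-y(a)\|_\infty<\delta$. On this ball, $y$ is an open map into $\mathcal P_L$.

Put $G_p(y)=\sum_cp_cC(y,u_c)$. For $p\in y(\mathcal O)$, its gradient along the simplex vanishes at $y=p$, and its Hessian $\Gamma(p)$ there is positive semidefinite on $\mathcal A$. Differentiating the identity $\nabla G_p(p)=0$ shows that $-\Gamma(p)$ is the Jacobian of the map $p\mapsto P\,(C(p,u_c))_{c=1}^L$.

This map is injective. Indeed, if the cost vectors at two distinct points differed by $\lambda\mathbf 1$, the SSB property would give both $\lambda>0$ and $\lambda<0$. After replacing $\mathcal O$ by a ball inside it, we may therefore assume that $\Gamma$ is positive definite throughout $y(\mathcal O)$.

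Let $\mathcal N=\bigcap_{o\in\mathcal O}\ker Dy(o)$. The points at which $y$ is rational and has a unique largest entry are dense in $\mathcal O$. Choose $a_1,\dots,a_m$ among them with $\bigcap_l\ker Dy(a_l)=\mathcal N$, and put $p_l=y(a_l)$.

By passing to their affine hull, assume that the $\xi_k$ affinely span their space. Use the inputs $(e_l,\xi_k)$, $1\le l\le m$, with labels $c_k$. Repeat them, uniformly within each class, so that the class proportions for index $l$ are $p_l$. This training set is separable.

With $o_{lk}=\alpha_l+B\xi_k$ as before, consider the manifold

$$\mathcal M=\{W:\ y(\alpha_l)=p_l\text{ for all }l,\ \operatorname{range}B\subset\mathcal N\}$$

near the point $W_0$ given by $\alpha_l=a_l$ and $B=0$. Within $\mathcal O$, $y$ is invariant under translations in $\mathcal N$. So, on $\mathcal M$, its value and derivatives at $o_{lk}$ equal those at $\alpha_l$.

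The average of a polynomial of degree at most 2 in $\xi$ is the same in every class. Consequently, in the first two variations of $E$ on $\mathcal M$, the cost of each sample with index $l$ may be replaced by $G_{p_l}$. The first variation is then zero. The second is a positively weighted sum of the terms

$$(Dy(\alpha_l)\delta_{lk})^T\,\Gamma(p_l)\,(Dy(\alpha_l)\delta_{lk}).$$

As in Theorem 4, its kernel at $W_0$ is the tangent space of $\mathcal M$, and Lemma 1 applies. Near $W_0$, every sample with index $l$ is assigned to the most probable class of $p_l$. This gives the stated fraction of errors. ■

## VI. Example: The Softmax Network

A matched set exists on the real line. For $c=1,\dots,L$, let class $c$ consist of

$$\text{one copy of }\xi=c\quad\text{and}\quad c^2\text{ copies of }\xi=-1/c. \tag{15}$$

Each class has mean 0 and variance 1, and the $2L$ locations are distinct. Any family of networks with arbitrary approximation capability must contain one that separates this set.

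The softmax network does so as soon as all $n_i\ge2$. Give each location $\mu$ a filter $\beta(\mu\xi-\mu^2/2)$ in its class, let spare filters duplicate one of their own class, and take $\beta$ large. Theorem 5 then yields error rates arbitrarily close to the chance level $1-1/L$, for every $C^2$ SSB cost. For the cross entropy, which gives rule (3), such a failure can also be made nearly certain.

*Theorem 6:* Consider the softmax network with all $n_i\ge2$ and the cross entropy. Let the initial weights be independent, with a fixed common law of full support in $\mathbb R$. For every $\delta>0$, there is a separable training set on which, with probability at least $1-\delta$, the fraction of errors of (5) exceeds $1-1/L-\delta$ at all sufficiently large times.

*Proof:* Given in Appendix D. ■

## VII. Conclusion

The activations for which rule (3) minimizes an SSB cost are exactly those of Theorem 1. When the cost is bounded below, all of them learn linearly separable data. Among the smooth ones, only linear machines are guaranteed to learn every training set that they can separate. The extension sought in [13] to networks with arbitrary approximation capability is therefore impossible in this sense.

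Our convergence results, like that of [13], concern the gradient flow. The counterexamples are worst-case training sets whose dimension grows with the network. They do not decide what happens with a constant stochastic step, or when the data are fixed and the number of filters increases.

## Appendix

### A. Proof of Theorem 1

*Sufficiency.* Define $C$ by (7). By (8),

$$\nabla_oC=J^TP(y-d)=J^T(y-d).$$

Strictness makes $q$ injective on $\mathcal A$. So $\sigma$, and hence $C$, is a function of $y$. For $t,t'\in\mathcal A$ and $p=q(t)$, the expected cost at $\sigma=t'$ minus that at $\sigma=t$ is

$$\Phi(t')-\Phi(t)-\nabla\Phi(t)^T(t'-t). \tag{16}$$

This is positive for $t'\ne t$, so $C$ is SSB.

*Necessity.* Let $\ell_i(o)=C(y(o),u_i)$. By (2) and (4), these functions are $C^1$, and

$$\nabla\ell_i=g-J^Tu_i,\qquad\sum_iy_i\nabla\ell_i=0. \tag{17}$$

If $L=2$, put $\varphi=\ell_2-\ell_1$. Then $\nabla\varphi=(z_1,-z_2)$.

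If $L\ge3$, (17) shows that $\ell_k-\ell_i$ depends only on $o_i$ and $o_k$. The same holds for its gradient in block $i$, which is $z_i$. Two different choices of $k\neq i$ show that $z_i$ depends only on $o_i$. Setting the other blocks to zero in $\ell_k-\ell_i$ gives a potential $f_i$ with gradient $z_i$. All the functions $\ell_i+f_i$ have gradient $g$, so they coincide after constants are added to the $f_i$.

In both cases, $\ell_i+s_i$ does not depend on $i$, and (8) holds. Hence $\ell_i=\bar\ell-\sigma_i$, where $\bar\ell=\frac1L\sum_i\ell_i$. By (17),

$$d\bar\ell=y^Td\sigma .$$

Let $V$ be a linear complement of $U^T\mathcal A$ in $\mathbb R^N$. The map $(v,t)\mapsto v+U^T(t-\sigma(v))$ is a $C^1$ bijection from $V\times\mathcal A$ onto $\mathbb R^N$, and $\sigma=t$ in these coordinates. Thus $d\bar\ell=y^Tdt$, and $\bar\ell$ is a function $\Phi(t)$ of $t$ alone. Extend it by $\Phi(t+\lambda\mathbf 1)=\Phi(t)+\lambda$. This gives (6) and (7).

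Finally, $\sigma=-P\ell$ is a function of $y$, so distinct points of $\mathcal A$ give distinct outputs. The SSB property makes (16) positive for all $t'\ne t$. Hence $\Phi$ is strict. ■

### B. Proof of Theorem 2

For sufficiency, apply Theorem 1 with $\Phi(s)=\beta^{-1}\log\sum_ie^{\beta s_i}$ and $f_i=\beta^{-1}\log\sum_je^{\beta o_j+b_j}$, where the last sum is over class $i$. For two classes, take $\varphi=f_1-f_2$.

For necessity, the partition into singletons shows that $g$ is the gradient of a strict potential. So the matrix

$$S_{jk}=\frac{1}{g_jg_k}\frac{\partial g_j}{\partial o_k}$$

is symmetric.

Now merge only outputs $j$ and $j+1$. By Theorem 1, their conditional output is the gradient of a potential in $(o_j,o_{j+1})$. This also holds when $N=3$, since the derivative of $\varphi$ in the remaining variable is constant. Hence

$$\log(g_j/g_{j+1})=\theta_j(o_j-o_{j+1})$$

for a $C^1$ function $\theta_j$. Differentiation gives $S_{jk}=S_{j+1,k}$ for $k\notin\{j,j+1\}$. For $j\le N-2$, it also gives

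$$\frac{\theta_j'}{g_{j+1}}=S_{j+1,j+1}-S_{j,j+1},\qquad\frac{\theta_{j+1}'}{g_{j+1}}=S_{j+1,j+1}-S_{j+2,j+1}.$$

By symmetry,

$$S_{j,j+1}=S_{j+1,j}=S_{j+2,j}=S_{j,j+2}=S_{j+1,j+2}=S_{j+2,j+1}.$$

Therefore $\theta'_j(o_j-o_{j+1})=\theta'_{j+1}(o_{j+1}-o_{j+2})$. The two arguments vary independently, so all the $\theta_j'$ equal one constant $\beta$. The ratios $g_j/g_{j+1}$ now give the stated form, and strict convexity gives $\beta>0$. ■

### C. Proofs of Lemmas 2 and 3

*Proof of Lemma 2a):* The lower bound on the cost gives $s_c\le\Phi(s)+b$ for a constant $b$. Convexity gives $\Phi(s)-y^Ts\le\Phi(0)$. Hence

$$\sum_{j\ne c}y_j(s_c-s_j)\le b+\Phi(0).$$

Along $a+\tau o$, the derivative of $s_c-s_j$ is $z_c^To_c-z_j^To_j$. Since $o\in K_c$, it is bounded below by a positive constant. So $s_c-s_j\to\infty$ for all $j\ne c$, and $y_j\to0$. For the claim on $q$, take $\sigma(a)=0$ and $o=U^Tt$.

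*Proof of Lemma 2b):* By continuity, the inequality holds whenever $t_c$ is a largest entry. So the linear form $(At)_c-(At)_j$ vanishes on a nonempty relatively open subset of the hyperplane $t_c=t_j$. It therefore equals $\lambda_{cj}(t_c-t_j)$, with $\lambda_{cj}=\lambda_{jc}\ge0$. If $L\geq3$, adding these identities around each triple of classes shows that all the coefficients agree.

*Proof of Lemma 2c):* Let $H$ be the linear part of $h$. By a), $(Ho)_c\ge(Ho)_j$ on $K_c$. By b), $HU^T=\lambda P$ with $\lambda\ge0$.

Suppose that $\lambda=0$. The linear form $(Ho)_c-(Ho)_j$ is nonnegative on the open set $K_c$ and vanishes at $U^Tu_c\in K_c$, so it is zero. Thus $h$ is constant. Its entries are equal, because every $R_c$ is nonempty. This gives $h=0$, a contradiction.

Hence $\lambda>0$. For $j\neq c$, the affine function $h_c-h_j$ is then nonconstant. Being nonnegative on the open set $R_c$, it is positive there. So the network is a linear machine.

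Let $\mathcal S_c$ be the set of $t\in\mathcal A$ at which $q_c(t)$ is the unique largest entry of $q(t)$. Since $q$ is open, $\bigcup_c\mathcal S_c$ is dense in $\mathcal A$. For $a$ with $\sigma(a)=0$, let $Q_c(a)$ be the set of $t\in\mathcal A$ at which entry $c$ of $h(a)+\lambda t$ is the unique largest one.

Evaluating $h$ at $a+U^Tt$ shows that $\mathcal S_c\subset Q_c(a)$. The sets $Q_c(a)$ are open and disjoint, so $\mathcal S_c$ is dense in $Q_c(a)$. Therefore

$$\bigcap_c\overline{\mathcal S_c}=\bigcap_c\overline{Q_c(a)}=\{-h(a)/\lambda\}.$$

It follows that $h(a)$ does not depend on $a$. Taking $a=o-U^T\sigma(o)$ gives $h(o)=\text{const}+\lambda\sigma(o)$. Thus $D\sigma=PJ$ is constant, and so is each $z_i$. ■

*Proof of Lemma 3:* Let $\Psi$ be the finite-dimensional space of polynomial maps $\psi:\mathbb R^{L+N}\to\mathcal A$ of degree at most 2. For $\omega=(t,\eta,c)\in\Omega$, define $F(\omega)$ in the dual space $\Psi^*$ by

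$$F(\omega)\psi=(u_c-q(t))^T\psi(t,\eta).$$

Since all residuals lie in $\mathcal A$, (11) is equivalent to $\sum_kF(\omega_k)=0$. It suffices to show that the set $\Sigma$ of finite sums of values of $F$ is all of $\Psi^*$. We can then cancel the sum over the given family.

*Step 1: The convex cone generated by $F(\Omega)$ is $\Psi^*$.* Otherwise, some $\psi\ne0$ satisfies $F(\omega)\psi\ge0$ throughout $\Omega$. Write

$$\psi(t,\eta)=Q(t,\eta)+At+h(\eta),$$

with $Q$ homogeneous quadratic, $A$ linear, and $h$ affine, all with values in $\mathcal A$.

Let $\eta\in K_c$, and let $t_j$ be the unique largest entry of $t$. By Lemma 2a), $(\tau t,\tau\eta,c)\in\Omega$ for large $\tau$, and $q(\tau t)\to u_j$. Dividing the inequality by $\tau^2$ and passing to the limit gives

$$Q_c(t,\eta)\ge Q_j(t,\eta).$$

For $j\ne c$, apply this in a neighborhood of the point $t=u_j-u_c$, $\eta=U^T(u_c-u_j)$. It also applies at $(-t,-\eta)$, with $c$ and $j$ exchanged. Since $Q$ is even, $Q_c=Q_j$ on an open set, and hence everywhere. So $Q=0$.

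Next fix $\eta\in R_c$ and scale only $t$. We obtain $(At)_c\ge(At)_j$ for all $c$ whenever $t_j$ is the unique largest entry. By Lemma 2b), $A=-\lambda P$ with $\lambda\ge0$. At $t=\tau u_c$, the inequality reads

$$\sum_{j\ne c}q_j(\tau u_c)\bigl(-\lambda\tau+h_c(\eta)-h_j(\eta)\bigr)\ge0.$$

All the $q_j$ are positive, so large $\tau$ forces $\lambda=0$.

Thus $\psi=h\ne0$. Letting $q(t)\to u_j$ gives $h_c\ge h_j$ on $R_c$. By Lemma 2c), the network is a linear machine, contrary to the hypothesis.

*Step 2: $\Sigma$ contains a ball.* Suppose that $\psi$ annihilates all partial derivatives of $F$ in $(t,\eta)$, at all points of $\Omega$. Then $\psi_c-q^T\psi$ equals a constant $\kappa_c$ on the product of $\mathbb R^L$ with a ball in $R_c$. This function is polynomial in $\eta$, so the equality holds on all of $\mathbb R^{L+N}$.

Multiplying by $q_c(t)$ and summing over $c$ gives $q(t)^T\kappa=0$ for all $t$. By Lemma 2a), $\kappa=0$. All entries of $\psi$ are then equal, so $\psi=0$.

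The partial derivatives of $F$ therefore span $\Psi^*$. For a suitable $n$, the map $(\omega_1,\dots,\omega_n)\mapsto\sum_iF(\omega_i)$ is a submersion at some point. Its image contains a ball, with some center $v$ and radius $\varrho>0$.

*Step 3: $\Sigma=\Psi^*$.* This is a standard fact about semigroups (cf. [9]), and the proof is short. For each positive integer $m$, $\Sigma$ contains the ball with center $mv$ and radius $m\varrho$. By Step 1, $-v=\sum_i\beta_iF(\omega_i)$ for finitely many $\beta_i\ge0$. Translating the ball by $\sum_i\lfloor m\beta_i\rfloor F(\omega_i)$ keeps it in $\Sigma$. Its new center is bounded independently of $m$. Letting $m\to\infty$ covers $\Psi^*$. ■

### D. Proof of Theorem 6

Fix a positive rational $p\in\mathcal P_L$ whose largest entry is unique and less than $1/L+\delta$. Take the set (15), repeated so that the class proportions are $p$. Use the inputs $(e_l,\varepsilon\xi)$, $1\le l\le m$. This set is separable for every $m$ and every $\varepsilon>0$.

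Write $o=\alpha_l+b\xi$, where $b=\varepsilon B$ and $B\in\mathbb R^N$. The component of $B$ along $\mathbf 1$ is constant in time and does not affect the outputs, so we discard it. After a constant change of time scale, $E=\sum_le(\alpha_l,b)$, where $e$ is the average cost over the samples with one index $l$.

Put

$$G(\alpha)=\sum_cp_c\log\frac{p_c}{y_c(\alpha)},\qquad r=\sqrt G,\qquad Z=\{\alpha:y(\alpha)=p\}.$$

The derivatives of the cost of orders one to three are bounded. Each class in (15) has mean 0 and variance 1. Taylor's formula therefore gives

$$\nabla_\alpha e=\nabla G(\alpha)+O(\|b\|^2),\qquad\nabla_be=\nabla^2G(\alpha)\,b+O(\|b\|^2). \tag{18}$$

All implied constants in this proof are independent of $m$, $\varepsilon$, and the initial weights.

*The flow with $\varepsilon=0$.* The norm of $\nabla G=J^T(y-p)$ lies between $\|y-p\|/\sqrt N$ and $\|y-p\|$. On each sublevel set, $G$ is comparable to $\|y-p\|^2$. Hence, on each sublevel set, there is a constant $k$ with

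$$r/k\le\|\nabla G\|\le kr. \tag{19}$$

The flow $\dot\alpha=-\nabla G$ thus has length at most $2k\,r(\alpha(0))$ and converges to a point $\pi(\alpha(0))\in Z$. From now on, $k$ is the constant for $\{G\le1\}$.

The length bound shows that $\pi(\alpha)\to a$ as $\alpha\to a\in Z$. So the independent, identically distributed vectors $\pi_l=\pi(\alpha_l(0))$ have full support in $Z$. On $Z$,

$$\nabla^2G=J^T(\operatorname{diag}p-pp^T)J.$$

This matrix is positive semidefinite, with kernel $\{v:Jv\in\mathbb R\mathbf 1\}$. On $Z$, the $z_i$ range independently over all positive probability vectors, so the intersection of these kernels is $\mathbb R\mathbf 1$. Hence $\mathbb E\,\nabla^2G(\pi_l)\succeq3\lambda I$ on $\mathbf 1^\perp$ for some $\lambda>0$.

By the law of large numbers, for all large $m$ the event

$$\frac1m\sum_l\nabla^2G(\pi_l)\succeq2\lambda I\ \text{ on }\mathbf 1^\perp,\qquad\|B(0)\|^2\le\sqrt m \tag{20}$$

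has probability at least $1-\delta/2$.

*The flow with small $\varepsilon$.* Fix initial weights satisfying (20). Choose $\tau_1$ such that, for $\varepsilon=0$ and all $l$,

$$r(\alpha_l(\tau_1))<m^{-1/2},\qquad\|\alpha_l(\tau_1)-\pi_l\|<m^{-1/2},\qquad\|B(\tau_1)\|^2<2\sqrt m.$$

By continuous dependence on parameters, these inequalities also hold for all sufficiently small $\varepsilon\le1/m$.

Let $\theta>0$ be a small constant, independent of $m$, $\varepsilon$, and the initial weights. Let $[\tau_1,\tau_2)$ be the maximal interval on which $\|b\|<\theta$ and $\|\alpha_l-\pi_l\|<\theta$ for all $l$. It is nonempty for large $m$. Both $G$ and $\nabla^2G$ are Lipschitz. So, for $\theta$ small enough, $G(\alpha_l)\le1$ on this interval, and (18) and (20) give

$$\frac{d}{d\tau}\|b\|^2=-2\varepsilon^2\,b^T\sum_l\nabla_be(\alpha_l,b)\le-2\lambda\varepsilon^2m\|b\|^2. \tag{21}$$

Consequently, $\|b\|$ does not increase, and

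$$\int_{\tau_1}^{\tau_2}\|b\|^2d\tau\le\frac{\|B(\tau_1)\|^2}{2\lambda m}\le\frac1{\lambda\sqrt m}.$$

By (18) and (19), $r_l=r(\alpha_l)$ is Lipschitz in time, and almost everywhere

$$\dot r_l\le-\frac{r_l}{2k^2}+O(\|b\|^2),\qquad\|\dot\alpha_l\|\le kr_l+O(\|b\|^2).$$

Integration shows that $\int r_l\,d\tau$ and $\int\|\dot\alpha_l\|\,d\tau$ over $[\tau_1,\tau_2)$ are both $O(m^{-1/2})$. For $m$ large enough, $\|b\|$ and all the $\|\alpha_l-\pi_l\|$ therefore stay below $\theta/2$. Hence $\tau_2=\infty$.

By (21), $b\to0$. Each $\alpha_l$ converges, and its limit lies in $Z$ because $r_l$ is integrable. The outputs at all samples thus tend to $p$, and the fraction of errors eventually equals $1-\max_cp_c>1-1/L-\delta$.

With such an $m$ fixed, this conclusion holds for each initialization in (20) and all sufficiently small $\varepsilon$. By Fatou's lemma along $\varepsilon=1/n$, some deterministic $\varepsilon>0$ makes it hold with probability at least $1-\delta$. ■
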